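# Learning Typed Pattern Languages Without Type Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geilke and Zilles learn typed patterns in polynomial time with the help of *type witnesses*, pairs of words that a learner can recognize inside its examples. This article determines what is really needed when all variables range over one finite type with at least two words. If the type contains two words that do not commute, its terminal-free pattern languages are polynomially learnable from positive data, with characteristic sets of linearly many words. Otherwise they are polynomially learnable if and only if P = NP. The algorithm does not parse its examples. It maps them to points in the plane and reads the pattern off their convex hull. The lower bound rests on the result that recognizing sets of subset sums is NP-complete, even in unary notation. For patterns with terminal symbols we classify all types with two words: unless P = NP, such a type is polynomially learnable exactly if neither word is both a prefix and a suffix of the other.

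## 1 Introduction

A pattern, in the sense of Angluin [2], is a string of terminal symbols and variables, and its language is obtained by substituting words for the variables. Lange and Wiehagen [11] showed how to learn pattern languages from positive data in polynomial time. Wright [15] required all substituted words to come from one base language and obtained a polynomial-time learner for patterns with one variable. Koshiba [10] gave each variable its own set of admissible words, called its *type*.

Geilke and Zilles [7] carried Lange and Wiehagen's method over to typed patterns with any number of variables. They assume a *type witness*: two words in each type, subject to conditions on prefixes, suffixes and overlaps. Their learner selects the examples composed of witness words, cuts them into these words, and compares the pieces. In this way they learn the terminal-free patterns over any finite set of types that has a witness [7, Theorem 9]. Later work on positive characteristic sets has concentrated on relations between variables, such as reversal and equal length [9, 13].

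Witnesses are a sufficient condition, and small types such as $\{\mathtt a,\mathtt{aa}\}$ and $\{\mathtt b,\mathtt{ab},\mathtt{ba},\mathtt{aba}\}$ do not have any. We therefore ask: *which types can be learned without a witness?* For terminal-free patterns over one finite type $t$ with $|t|\ge2$, we give the complete answer.

- If $t$ contains two non-commuting words, there is a polynomial-time learner. A pattern with $k$ variables has a characteristic set of at most $k(|t|-1)+2$ words.
- If all words of $t$ commute, a polynomial-time learner exists if and only if P = NP. The obstacle is purely computational. The target language has only linearly many words, and finding a pattern for it is hard even when all of them are given.

Thus the second of the two types above is learnable, while the first is not unless P = NP. We also classify the types with two words when terminal symbols are allowed, extend the algorithm to some infinite types, and show that the positive result fails for two types.

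The lower bound comes from a problem of independent interest. We prove that it is NP-complete to decide whether a set of integers, given in unary, is the set of subset sums of some multiset. The closest results known to us are the NP-hardness of *covering* a set by the subset sums of few numbers [4], and the theorem of Abboud, Fischer, Safier and Wallheimer [1] that recognizing sets of the form $A+A$ is NP-complete. Our reduction shares two devices with [1]: Sidon-type numbers, and auxiliary elements that mask unwanted sums. Here the masks must handle sums with any number of terms.

## 2 Preliminaries and Background

Let $\Sigma$ be a finite alphabet. Words $u,v$ *commute* if $uv=vu$. A set of words is *commutative* if its words commute pairwise, or equivalently if they are all powers of one word [12]. For sets of numbers or vectors, $P+P'$ is the set of all sums of an element of $P$ and an element of $P'$.

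### 2.1 Patterns over One Type

A *pattern* is a non-empty string over $\Sigma\cup X$, where $X=\{x_1,x_2,\dots\}$ is a set of variables. It is *terminal-free* if it lies in $X^+$. A *type* is a non-empty set $t\subseteq\Sigma^+$. The language $L(p,t)$ consists of the words $\theta(p)$, where $\theta$ is a homomorphism that fixes $\Sigma$ and maps every variable into $t$. Except in Section 6.3, all variables have the same type. This type is fixed and known to the learner.

### 2.2 Learnability

We use the model of [7], which is adapted from de la Higuera [8].

**Definition 1** *A class of patterns over $t$ is* polynomially learnable from positive data *if there is an algorithm with the following properties.*

1. *Given a finite set $S\subseteq\Sigma^+$, it returns a pattern of the class in time polynomial in the total length of $S$.*
2. *Every pattern $p$ of the class has a* characteristic set *$S_p\subseteq L(p,t)$, of cardinality polynomial in $|p|$, such that whenever $S_p\subseteq S\subseteq L(p,t)$, the returned pattern $q$ satisfies $L(q,t)=L(p,t)$.*

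The characteristic sets we construct also have polynomial total length. As in [7], hypotheses are patterns, and our NP-hardness results depend on this requirement.

## 3 Coordinates for Words

In this section $t$ is finite and not commutative. We assign points in the plane to words so that the variables of a pattern make independent, additive contributions.

Let $H$ be the subgroup generated by $t$ in the free group on $\Sigma$. We use the following standard facts [14]. The group $H$ is free, with a finite basis $h_1,\dots,h_r$. Given $w\in\Sigma^*$, one can decide in linear time whether $w\in H$ and, if so, write $w$ as a product of $O(|w|)$ basis elements and their inverses. Since $H$ is not abelian, $r\ge2$.

**Lemma 2** *There are homomorphisms $\chi,\psi:H\to\mathbb Z$ and an integer $e\ge1$ such that $\chi(c)\le e$ for all $c\in t$, and $\psi$ is not constant on $F=\{c\in t\mid\chi(c)=e\}$.*

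*Proof.* For $w\in H$, let $\bar w\in\mathbb Z^r$ be its vector of exponent sums with respect to the basis. The vectors $\bar c$ with $c\in t$ span $\mathbb R^r$, because $t$ generates $H$. Hence the polyhedron
$$\{y\in\mathbb R^r\mid y\cdot\bar c\le1\text{ for all }c\in t\}$$
contains no line. It contains $0$, so it has a vertex $y$. This vertex is rational and satisfies $y\cdot\bar c=1$ for $r\ge2$ linearly independent vectors $\bar c$. Let $e$ be a common denominator of its entries and put $\chi(w)=e\,y\cdot\bar w$. For $\psi$, take a coordinate in which two of these vectors $\bar c$ differ. □

The weight $\chi$ takes over the role that length has for Lange and Wiehagen. However, products of words from $F$ may still be ambiguous. To record positions without parsing, we use a one-variable form of Fox's free derivative [5].

**Definition 3** *Extend the assignment*
$$h_j\mapsto\begin{pmatrix}z^{\chi(h_j)}&\psi(h_j)\\0&1\end{pmatrix}$$
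*to a homomorphism on $H$. Let the Laurent polynomial $\varphi_w(z)$ be the upper right entry of the image of $w$. For an integer $B\ge2$, the* point *of $w$ is $\pi(w)=(\psi(w),\varphi_w(B))$.*

Matrix multiplication gives
$$\varphi_{ww'}=\varphi_w+z^{\chi(w)}\varphi_{w'}\qquad\text{and}\qquad\varphi_w(1)=\psi(w).\tag{1}$$
The point of $w$ is computable in time polynomial in $|w|$ and $\log B$.

**Definition 4** *The* upper hull *of a finite non-empty set $P\subseteq\mathbb Q^2$ is the upper boundary of its convex hull, without vertical edges. The* profile *$\lambda_P$ maps a slope $\sigma$ to the horizontal length of the edge of slope $\sigma$ in the upper hull, and to $0$ if there is no such edge.*

We use the elementary fact that $\lambda_{P+P'}=\lambda_P+\lambda_{P'}$. It holds because a linear function is maximized on $P+P'$ exactly by the sums of its maximizers on $P$ and on $P'$.

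For $m,N>0$, let $\lambda^{m,N}$ be the profile of the set $\{(m\psi(c),N\varphi_c(B))\mid c\in F\}$. It arises from $\lambda_{\pi(F)}$ by multiplying all lengths by $m$ and all slopes by $N/m$.

**Lemma 5** *Let $p=p_1\cdots p_n$ be terminal-free. For each variable $x$ of $p$, let $m_x$ be its number of occurrences and let $N_x=\sum_{i:\,p_i=x}B^{e(i-1)}$. Then the set*
$$P=\{\pi(w)\mid w\in L(p,t),\ \chi(w)=en\}$$
*has the profile $\lambda_P=\sum_x\lambda^{m_x,N_x}$.*

*Proof.* We have $\chi(\theta(p))=en$ if and only if $\theta$ maps all variables of $p$ into $F$. For such $\theta$, equation (1) yields
$$\pi(\theta(p))=\sum_x\bigl(m_x\psi(\theta(x)),\,N_x\varphi_{\theta(x)}(B)\bigr).$$
The words $\theta(x)\in F$ are chosen independently, so the claim follows from the additivity of profiles. □

## 4 Polynomial-time Learning over a Finite Type

Our main theorem identifies commutation as the only obstacle.

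**Theorem 6** *Let $t$ be a finite type with $|t|\ge2$.*

1. *If $t$ is not commutative, the terminal-free patterns over $t$ are polynomially learnable from positive data. A pattern with $k$ variables has a characteristic set of at most $k(|t|-1)+2$ words.*
2. *If $t$ is commutative, the terminal-free patterns over $t$ are polynomially learnable from positive data if and only if* P = NP.

### 4.1 Non-commutative Types

*Proof of Theorem 6.1.* Fix an integer $B_0\ge1$ that exceeds all real roots of the non-zero differences $\varphi_c-\varphi_{c'}$ with $c,c'\in F$. Let $B\ge B_0$. By Lemma 2, the upper hull of $\pi(F)$ has an edge. The endpoints of any edge come from words $c,c'$ with $\psi(c)\ne\psi(c')$. By (1) we have $\varphi_c\ne\varphi_{c'}$, so the edge has non-zero slope.

On input $S$, the learner proceeds as follows.

**Algorithm 1.**

1. *Let $n$ be the length of a shortest word in $S$ divided by the length of a shortest word in $t$. Put $B=n+B_0$.*
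2. *Choose an edge of the upper hull of $\pi(F)$ whose slope $\sigma_0$ has maximal absolute value. Let $\ell_0$ be its horizontal length.*
3. *Compute the profile $\lambda$ of $\{\pi(w)\mid w\in S\cap H,\ \chi(w)=en\}$.*
4. *While $\lambda\ne0$, do the following. Among the slopes with $\lambda(\sigma)\neq0$, choose the one that maximizes $\sigma/\sigma_0$. Put $m=\lambda(\sigma)/\ell_0$ and $N=m\sigma/\sigma_0$. Expand $N$ in base $B^e$ to obtain a non-empty set $I\subseteq\{1,\dots,n\}$ of unfilled positions with $N=\sum_{i\in I}B^{e(i-1)}$. Fill these positions with one new variable, and subtract $\lambda^{m,N}$ from $\lambda$.*
5. *Return the resulting pattern of length $n$.*

If a step cannot be carried out or a position remains unfilled, the learner returns $x_1$. There are at most $n$ successful rounds, so the running time is polynomial.

Let the target $p$ have $k$ variables, and use the notation of Lemma 5 with $B=|p|+B_0$. By that lemma, the upper hull of $P$ has at most $k(|t|-1)$ edges. Let $S_p$ consist of a shortest word of $L(p,t)$ and, for each vertex of this hull, one word $w\in L(p,t)$ with $\chi(w)=e|p|$ whose point is that vertex.

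Suppose $S_p\subseteq S\subseteq L(p,t)$. Then Step 1 finds $n=|p|$. The set in Step 3 is contained in $P$ and contains all vertices of its upper hull. Hence Step 3 finds $\lambda=\sum_x\lambda^{m_x,N_x}$.

Put $\rho_x=N_x/m_x$. If the last occurrence of $x$ is at position $i$, then $B^e>n$ gives
$$B^{e(i-2)}<\rho_x\le B^{e(i-1)}.$$
So the numbers $\rho_x$ are pairwise distinct.

Assume inductively that a round starts with $\lambda=\sum_{x\in Y}\lambda^{m_x,N_x}$, where $Y$ is the set of variables not yet found. The slopes present are the products $\rho_x\tau$, where $x\in Y$ and $\tau$ is a slope of the upper hull of $\pi(F)$. We have $\tau/\sigma_0\le1$, with equality only for $\tau=\sigma_0$. Therefore $\rho_x\tau/\sigma_0$ is maximized by exactly one pair, namely $\tau=\sigma_0$ and the $x\in Y$ with the largest $\rho_x$.

The round thus selects $\sigma=\rho_x\sigma_0$, and $\lambda(\sigma)=m_x\ell_0$. It obtains $m=m_x$ and $N=N_x$, fills exactly the positions of $x$, and removes the summand of $x$. By induction, the output is $p$ up to renaming of variables. □

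**Example 7** Let $t=\{\mathtt b,\mathtt{ab},\mathtt{ba},\mathtt{aba}\}$. A witness word in the sense of [7] has no proper suffix in $t$. This leaves only $\mathtt b$ and $\mathtt{ba}$, which do not form a witness because one is a prefix of the other. In fact no pair of words in $t$ can be parsed reliably, since
$$\mathtt b\cdot\mathtt{ab}=\mathtt{ba}\cdot\mathtt b,\qquad\mathtt{ab}\cdot\mathtt{ab}=\mathtt{aba}\cdot\mathtt b,\qquad\mathtt{ba}\cdot\mathtt{ba}=\mathtt b\cdot\mathtt{aba}.$$
Here $H$ has the basis $\mathtt a,\mathtt b$. Let $\chi$ count the letter $\mathtt b$ and let $\psi$ count the letter $\mathtt a$. Then $F=t$, and the four polynomials $\varphi_c$ are $0$, $1$, $z$ and $1+z$.

For $p=x_1x_2x_1$ and $B=10$, we have $\sigma_0=10$. The upper hull of $P$ has the edge vectors $(2,1010)$, $(1,100)$, $(2,101)$, $(1,10)$. The first round reads $N=101$, that is, positions 1 and 3. The second reads $N=10$, that is, position 2.

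### 4.2 Commutative Types

Over a commutative type, only the number of occurrences of each variable matters. This leads to an additive problem.

**Definition 8** *A* digit set *is a finite set $D$ of non-negative integers with $0\in D$ and $\gcd D=1$. For a finite multiset $G$ of positive integers, $\|G\|$ is the sum of its members, and*
$$D[G]=\Bigl\{\sum_{g\in G}\delta_g\,g\Bigm|\delta_g\in D\Bigr\},$$
*where each copy of a member has its own digit. The problem $\mathrm{REC}_D$ is to decide, for a finite set $A$ of non-negative integers given in unary, whether $A=D[G]$ for some $G$.*

For $D=\{0,1\}$, the set $D[G]$ is the set of subset sums of $G$. The following theorem is proved in Section 5.

**Theorem 9** *$\mathrm{REC}_D$ is NP-complete for every digit set $D$.*

Call a type *periodic* if it is contained in $(uv)^*u$ for some words $u,v$. Commutative types are the case in which $v$ is empty.

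**Lemma 10** *Let $t$ be finite and periodic with $|t|\ge2$. If the patterns over $t$ are polynomially learnable from positive data, then* P = NP. *If $t$ is commutative, the same holds for the terminal-free patterns.*

*Proof.* Put $\rho=uv$ and write $tv=\{\rho^{j+\gamma\delta}\mid\delta\in D\}$, where $j,\gamma\ge1$ and $D$ is a digit set. For $G=\{g_1,\dots,g_k\}$, let $p_G=(x_1v)^{g_1}\cdots(x_kv)^{g_k}$. This pattern is terminal-free if $v$ is empty, and
$$L(p_G,t)=\{\rho^{\,j\|G\|+\gamma z}\mid z\in D[G]\}.\tag{2}$$
For any pattern $q$, let $G_q$ be the multiset of the occurrence counts of its variables. The lengths of the words in $L(q,t)$, minus their minimum, form the set $\gamma|\rho|\cdot D[G_q]$.

Let $A$ be an instance of $\mathrm{REC}_D$. We may assume that $n=\max A/\max D$ is a positive integer, since the instance is trivial otherwise. Run the learner on $\{\rho^{jn+\gamma z}\mid z\in A\}$, and accept if its output $q$ satisfies $D[G_q]=A$. This test takes polynomial time by dynamic programming, and it never accepts a negative instance.

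If $A=D[G]$, then $n=\|G\|$, and the sample is all of $L(p_G,t)$. It contains the characteristic set of $p_G$, so $L(q,t)=L(p_G,t)$. Comparing lengths gives $D[G_q]=A$. Thus $\mathrm{REC}_D$ is in P, and Theorem 9 applies. □

*Proof of Theorem 6.2.* One direction is Lemma 10. Suppose P = NP. Every terminal-free pattern over $t$ is equivalent to some $p_G$ of the same length. By (2), its language has $O(\|G\|)$ words, and we take all of them as the characteristic set. The learner reads off $A=D[G]$ and finds, in polynomial time, some $G'$ with $D[G']=A$. Comparing maxima gives $\|G'\|=\|G\|$, so $p_{G'}$ is a correct hypothesis. □

## 5 Recognizing Sets of Subset Sums

This section proves Theorem 9; its notation is independent of Section 3. The problem is in NP, because $\|G\|\le\max A$ for every solution and $D[G]$ can be computed by dynamic programming.

For hardness, we construct a set $A$ that forces certain members into $G$ and leaves a fixed budget for further members. Each triple of a covering instance offers an optional member, which creates three visible new sums. All its other new sums are masked, so $A$ does not reveal which triples are chosen.

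### 5.1 The Construction

Let $\Delta=\max D$. Let $\mu$ be the least positive digit, let $d$ be the least digit with $d+\mu\notin D$, and put $\kappa=d/\mu$. Note that $d\ge\mu$. Define $\mu',d',\kappa'$ in the same way for the digit set $D'=\Delta-D$. Since
$$D'[G]=\Delta\|G\|-D[G],\tag{3}$$
the problems for $D$ and $D'$ are equivalent. We may therefore assume $\kappa\le\kappa'$. Put
$$Q=\mu^2\mu',\qquad\Lambda=\{\delta_1\delta_2/\mu^2\mid\delta_1,\delta_2\in D\setminus\{0\}\}.$$
Then $\min\Lambda=1$, and $\lambda Q$ is an integer for all $\lambda\in\Lambda$.

We reduce from Exact Cover by 3-Sets [6]. An instance consists of a set $V$ with $3k$ elements and triples $V_1,\dots,V_m$ whose union is $V$. By taking two disjoint copies, we may assume that either $k$ triples cover $V$ or every cover needs at least $k+2$ triples.

Fix an even constant $b$ that is large in terms of $D$, and then a constant $C$ that is large in terms of $D$ and $b$. Asymptotic notation refers to $m\to\infty$. Instances with small $m$ are solved directly.

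Choose positive integers $\xi_i$ ($1\le i\le m$) and $\eta_u$ ($u\in V$) that satisfy no non-trivial homogeneous linear relation with integer coefficients of total absolute value at most $C$. They can be chosen greedily, in polynomial time and of polynomial magnitude, since each new number must avoid only $O(m^C)$ values. Let $R$ be $m$ times their maximum, and let $U=4R^2$.

We can now *compare coefficients*. If two integer combinations of $U$, the $\xi_i$ and the $\eta_u$ are equal, and their coefficients have total absolute value bounded in terms of $D$ and $b$, then they agree in every coefficient. Indeed, the parts without $U$ are $o(R)$, so the coefficients of $U$ agree. The others then agree by the choice of $C$.

For $1\le i\le m$ and $u\in V_i$, define
$$\begin{aligned}
\alpha_{iu}&=Q\bigl(U+\mu(\eta_u-\xi_i)\bigr),&g_i&=Q\bigl((b+3)U+d\xi_i\bigr),\\
\beta_i&=g_i-\sum_{v\in V_i}\alpha_{iv},&y_u&=Q\bigl((b+3+\kappa)U+d\eta_u\bigr).
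\end{aligned}$$
These numbers satisfy
$$y_u=g_i+\kappa\alpha_{iu}\quad\text{for every }i\text{ with }u\in V_i.\tag{4}$$
Let $h$ be the integer $Q(b+3+\kappa)$, and define $M$ by $2M=(h+\frac12)U$. Up to $o(R)$, the numbers $\alpha_{iu}$, $\beta_i$ and $y_u$ equal $QU$, $bQU$ and $hU$, respectively. Since $b$ is large,
$$M+QU<\beta_i<y_u<2M.$$

A *filler* is an integer $f\in[M,M+\frac34QU]$ such that no $\lambda f$ with $\lambda\in\Lambda$ is within distance $R$ of a multiple of $U$. This condition excludes $O(1)$ intervals of length $O(R)$. Let $\Phi$ be the set of fillers. Let $G_0$ consist of the fillers, the $\alpha_{iu}$ and the $\beta_i$. All these numbers are distinct.

**Lemma 11** *One can compute an integer $W=\Theta(RU)$ such that $D[G]$ contains all integers in $[W,\Delta\|G\|-W]$ whenever $G\supseteq\Phi$ and all members of $G$ are at most $2bQU$.*

*Proof.* Let $c$ be a large constant. For each positive digit $\delta$, choose a block of $2cR$ consecutive fillers, with the blocks pairwise disjoint. Let $W$ be $\Delta$ times the sum of all these fillers.

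The sums of exactly $cR$ members of the block for $\delta$ form an interval $I_\delta$ of $c^2R^2+1$ integers. Fix integers $\varepsilon_\delta$ with $\sum_\delta\varepsilon_\delta\delta=1$. Start in the middle of each $I_\delta$ and move simultaneously in steps of $\varepsilon_\delta$. This shows that $\sum_\delta\delta I_\delta$ contains an integer interval $[x,y]\subseteq[0,W]$ with $y-x\ge2\Delta bQU$, provided that $c$ is large.

Now add the other members $g$ of $G$ one at a time. Each extends the interval to the right by $\Delta g$, since its length is at least $\Delta g$. The final interval is $[x,\,y+\Delta\|G\|-W]$. □

Define the budget and the maximum of $A$ by
$$K=\bigl(k(b+3)+\tfrac32b\bigr)QU,\qquad N=\Delta(\|G_0\|+K).$$
There are $\Theta(U)$ fillers, so $N>2W$. Let $Z=\{\mu y_u\mid u\in V\}$. Let $Z'=\{\mu'y_u\mid u\in V\}$ if $\kappa'=\kappa$, and $Z'=\emptyset$ otherwise. The instance $A\subseteq\{0,\dots,N\}$ is specified as follows.

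- It contains all integers in $[W,N-W]$.
- For $0\le w<W$, it contains $w$ if and only if $w\in D[G_0]\cup(Z+D[\Phi])$.
- For $0\le w<W$, it contains $N-w$ if and only if $w\in D'[G_0]\cup(Z'+D'[\Phi])$.

All numbers are polynomially bounded in $m$, so $A$ can be written in unary in polynomial time. Below, a member is *used* in a representation if its digit is not zero.

### 5.2 From a Cover to a Multiset

**Lemma 12** *If $k$ triples cover $V$, then $A=D[G]$ for some $G$.*

*Proof.* Let $I$ be the index set of the cover, and put
$$g_*=K-\sum_{i\in I}g_i=\tfrac32bQU-O(R).$$
Let $G$ consist of $G_0$, the $g_i$ with $i\in I$, and $g_*$. Then $\Delta\|G\|=N$, and Lemma 11 settles the range $[W,N-W]$. By (3), the upper range is settled once we show that

$$D'[G]\ \text{ and }\ D'[G_0]\cup(Z'+D'[\Phi])\ \text{ agree below }W.$$

The argument for the lower range is the same with all primes erased.

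The second set is contained in the first by (4), since $I$ is a cover. Conversely, let $w\in D'[G]$ with $w<W$, and fix a representation. We may assume that it uses $g_*$ or some $g_i$. Write $w=s+\phi$, where $\phi$ is the contribution of the fillers. At most $W/M=O(R)$ fillers are used. All members of $G$ other than fillers are multiples of $Q$, so $s/\mu'$ is an integer.

*Case 1: $s/\mu'\ge(h+\frac34)U$.* From $s/\mu'$, subtract distinct unused fillers for as long as the remainder stays at least $(h+\frac34)U$. Then do the same with distinct numbers $\alpha_{iu}$. This takes $O(R)$ fillers and $O(1)$ of the $\alpha_{iu}$. The final remainder lies between $2M+\frac14U$ and $2M+(Q+\frac14)U+o(R)$.

It is therefore at distance at least $U/5$ from both ends of $[2M,2M+\frac32QU]$. So it is the sum of each of $\Omega(U)$ disjoint pairs of distinct integers in $[M,M+\frac34QU]$. Only $O(R)$ of these pairs contain a non-filler or a filler that has already been taken, so some pair is available.

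Thus $s/\mu'$ is a sum of distinct members of $G_0$, none of which occurs in $\phi$. Giving them the digit $\mu'$ shows that $w\in D'[G_0]$.

*Case 2: $s/\mu'<(h+\frac34)U$.* Since $b$ is large, $s$ consists of one term $\mu'g_i$ and $O(1)$ terms involving numbers $\alpha_{jv}$. Let $T$ be the sum of the digits of the latter terms. Then
$$s/\mu'=\bigl(Q(b+3)+QT/\mu'\bigr)U+o(R).$$
The coefficient of $U$ is an integer, so it is at most $h$. Hence $T\le\kappa\mu'\le d'$.

Suppose that each $\alpha_{iu}$ with $u\in V_i$ has a digit below $d'$. By the definition of $d'$, each of these three digits can be increased by $\mu'$. Replacing $\mu'g_i$ with $\mu'\beta_i+\sum_{u\in V_i}\mu'\alpha_{iu}$ shows that $w\in D'[G_0]$.

Otherwise $T=d'$, $\kappa'=\kappa$, and $s=\mu'g_i+d'\alpha_{iu}=\mu'y_u$ for some $u\in V_i$. Then $w\in Z'+D'[\Phi]$. □

### 5.3 From a Multiset to a Cover

A *$\Lambda$-sum* is a sum of terms $\lambda\gamma$ with $\lambda\in\Lambda$ and $\gamma\in G_0$, where the same $\gamma$ may occur repeatedly.

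**Lemma 13**

1. *The only $\Lambda$-sum with value $\gamma\in G_0$ is the single term $1\cdot\gamma$.*
2. *Every $\Lambda$-sum with value $y_u$ consists, for some $i$ with $u\in V_i$, of the term $1\cdot\beta_i$ and terms involving the $\alpha_{iv}$ with $v\in V_i$. The total coefficient of $\alpha_{iu}$ is $1+\kappa$, and that of each of the other two is $1$.*

*Proof.* The values in question are below $2M$. So the sum has $O(1)$ terms, at most one of which involves a filler. The other terms add up to a multiple of $U$ plus $o(R)$. By the definition of fillers, a filler term is present if and only if the value is itself a filler.

In that case the value is at most $M+\frac34QU$. This leaves no room for a second term or, as $b$ is large, for a coefficient above $1$.

In the remaining cases we compare coefficients. For the value $\alpha_{iu}$, the coefficient of $U$ permits only one term, with coefficient $1$. Next, the coefficients of all $\xi_j$ and $\eta_v$ add up to $0$ in each $\alpha_{iu}$, and to $Qd$ in each $\beta_i$ and each $y_u$. A sum with value $\beta_j$ or $y_u$ therefore has exactly one term involving some $\beta_i$, and its coefficient is $1$. For the value $\beta_j$, the coefficient of $U$ excludes further terms. This proves Statement 1.

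For the value $y_u$, consider $\xi_j$ with $j\ne i$. It can enter the sum only through the $\alpha_{jv}$, and always with negative sign, so these numbers are absent. The coefficient of $\eta_u$ now forces $u\in V_i$. Let $c_v$ be the total coefficient of $\alpha_{iv}$. The coefficient of $\eta_v$ in the sum is $Q\mu(c_v-1)$. It must be $Qd$ for $v=u$ and $0$ otherwise, which proves Statement 2. □

**Lemma 14** *If $A=D[G]$, then at most $k+1$ triples suffice to cover $V$.*

*Proof.* Every element of $A$ below $2\mu M$ lies in $D[G_0]\cup Z$. Let $g<2M$ be a member of $G$ that is not one of the $y_u$. Since $\mu g\in A$, we can fix a representation of $\mu g$ in $D[G_0]$, which we call the *expansion* of $g$.

Suppose that a representation $\mu z=\sum_{g\in G}\delta_g\,g$ uses only such members. Inserting their expansions then expresses $z$ as a $\Lambda$-sum.

*Step 1: $G$ contains $G_0$.* Let $\gamma\in G_0$. Then $\mu\gamma\in A=D[G]$. A representation uses only members $g\le\gamma$, and all of these have expansions. By Lemma 13.1, the resulting $\Lambda$-sum is the single term $1\cdot\gamma$. So only one member is used, its digit is $\mu$, and it equals $\gamma$.

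Remove one copy of each element of $G_0$ from $G$, and call the remaining members *extras*. Since $\Delta\|G\|=\max A=N$, the extras sum to $K$.

*Step 2: every extra exceeds $(4+\kappa)QU$.* Suppose that an extra $g$ does not. As $b$ is large, its expansion uses only numbers $\alpha_{jv}$. Let $\alpha_{iu}$ be one of them. The number
$$w=\mu g+\Delta\sum_{v\in V_i}\alpha_{iv}$$
belongs to $D[G]=A$ and is smaller than $\mu M$. So it also has a representation in $D[G_0]$ that uses only numbers $\alpha_{jv}$. In that representation, the digits of the three $\alpha_{iv}$ add up to at most $3\Delta$. In the displayed expression, with $\mu g$ expanded, their coefficients add up to more than $3\Delta$. Comparing the coefficients of $\xi_i$ gives a contradiction.

*Step 3: assigning an extra to each $u\in V$.* Fix a representation of $\mu y_u\in A$ in $D[G]$. It uses only members $g\le y_u$.

Suppose first that it uses some $y_v$. The other terms then sum to an element of $A$ of size $o(R)$, which must be $0$. It follows that $v=u$. The member $y_u$ is an extra, and we assign it to $u$.

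Otherwise all members used have expansions, and we apply Lemma 13.2. Exactly one member $g$ that is used has some $\beta_i$ in its expansion. Moreover, $i$ is unique and $u\in V_i$. The other members used are at most $(3+\kappa)QU+o(R)$. By Step 2 they are distinct elements of $G_0$, and by Lemma 13.1 each of them is the only member used in its own expansion.

Their contribution to the coefficient of $\alpha_{iu}$ is therefore $\delta/\mu$ for some $\delta\in D$. But the total coefficient is $(\mu+d)/\mu$, and $\mu+d\notin D$. So the expansion of $g$ uses $\alpha_{iu}$ as well as $\beta_i$. By Lemma 13.1, $g$ is an extra. We assign it to $u$.

*Step 4: counting.* Consider an extra assigned to exactly $j\ge1$ elements. Either it is some $y_u$ and $j=1$, or its expansion uses a unique $\beta_i$ together with $\alpha_{iu}$ for each of these elements $u$. In both cases the $j$ elements lie in one triple, and the extra is at least $(b+j)QU-R$.

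Let $q\le3k$ be the number of extras that are assigned to some element. Then $q$ triples cover $V$, and
$$(qb+3k)QU-3kR\ \le\ K\ =\ \bigl(kb+3k+\tfrac32b\bigr)QU.$$
Since $3kR<U$, this implies $q\le k+1$. □

*Proof of Theorem 9.* Either $k$ triples cover $V$, or at least $k+2$ are needed. By Lemmas 12 and 14, the set $A$ is a positive instance exactly in the first case. □

## 6 Extensions and Limits of the Results

We now consider terminal symbols, infinite types, and more than one type.

### 6.1 Patterns with Terminal Symbols

The two words of a witness in [7] must be incomparable both as prefixes and as suffixes. For a type with two words, either of these requirements suffices, but dropping both makes learning hard.

**Theorem 15** *Let $t=\{w_1,w_2\}$ with $w_1\ne w_2$ and $|w_1|\le|w_2|$. If $w_1$ is both a prefix and a suffix of $w_2$, the class of all patterns over $t$ is not polynomially learnable from positive data unless* P = NP. *Otherwise it is polynomially learnable from positive data.*

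*Proof.* In the first case, $w_2=\rho w_1=w_1\rho'$ for non-empty words $\rho,\rho'$. By the standard solution of this equation [12], $\rho=uv$ and $w_1\in(uv)^*u$ for some $u,v$. So $t$ is periodic, and Lemma 10 applies.

In the second case we may assume, by symmetry, that $w_1$ is not a prefix of $w_2$. Let $z$ be their longest common prefix. The two words continue $z$ with different letters. We use characteristic sets of the kind found in [7]. The set $S_p$ contains the word obtained by substituting $w_1$ everywhere and, for each variable $x$ of $p$, the word obtained by substituting $w_2$ for $x$ and $w_1$ elsewhere.

Let $S_p\subseteq S\subseteq L(p,t)$. The learner works from left to right. Suppose it has found a prefix of $p$ and removed the corresponding prefix from each example. If the rest of $p$ is a terminal word $y$, all remainders equal $y$.

Otherwise the rest starts with $yx$, where $y\in\Sigma^*$ and $x$ is a variable. Then the remainders are not all equal, and their longest common prefix is $yz$. This determines $y$. In each example, exactly one of $w_1,w_2$ follows $y$, and it is the value of $x$. Finally, $x$ is a given earlier variable if and only if their values agree in all examples. Each round consumes at least one letter, so the learner runs in polynomial time. □

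In particular, terminal symbols can make a type hard. The type $\{\mathtt a,\mathtt{aba}\}$ is learnable without them by Theorem 6, but not with them unless P = NP.

### 6.2 Infinite Types

Algorithm 1 also handles variables that stand for sequences of tokens from a finite dictionary. The dictionary need not be uniquely decodable.

**Theorem 16** *Let $C\subseteq\Sigma^+$ be finite and not commutative, and let $C\subseteq t\subseteq C^+$. Then the terminal-free patterns over $t$ are polynomially learnable from positive data.*

*Proof.* The group $H$ is generated by $C$. In the proof of Lemma 2, use the polyhedron given by $y\cdot\bar c\ge1$ for $c\in C$. It contains no line, and it is non-empty because length extends to a homomorphism $H\to\mathbb Z$. We obtain $\chi\ge e$ on $t$, with equality exactly on a set $F\subseteq C$ on which $\psi$ is not constant. Again $\chi(\theta(p))=e|p|$ holds if and only if all variables of $p$ are mapped into $F$. So Lemma 5 and the proof of Theorem 6.1 apply, with $|C|$ in place of $|t|$. □

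### 6.3 Two Types

Theorem 6.1 does not extend to two types, regardless of running time.

**Proposition 17** *There are two finite non-commutative types such that, for every learner of the terminal-free patterns using both types and every $n\ge2$, some pattern of length $n$ needs a characteristic set of at least $2^{n/2}$ words.*

*Proof.* Let $\Sigma=\{0,1\}$ and
$$t_0=\Sigma\cup\{10,11\}\cup\Sigma^3\cup\Sigma^4,\qquad t_1=\Sigma\cup\{00,01,11\}\cup\Sigma^3\cup\Sigma^4.$$
For $c\in\Sigma^n$, the language $L_c=t_{c_1}\cdots t_{c_n}$ is generated by a pattern of $n$ distinct variables. It contains all words of length $n$ and all words with lengths from $n+2$ to $4n$. A word $w$ of length $n+1$ is missing if and only if $w_iw_{i+1}\notin t_{c_i}$ for all $i$. This means that $w\in c\Sigma$ and $w$ has no factor $11$.

Thus $L_{1^n}$ misses no such word. For each of the at least $2^{n/2}$ words $c$ without a factor $11$, we have $L_c\subsetneq L_{1^n}$, and the difference lies in $c\Sigma$. We finish with Angluin's tell-tale argument [3]. If the characteristic set for $L_{1^n}$ contained no word of $c\Sigma$, its union with the characteristic set for $L_c$ would force the learner to output both languages. So it contains a word of $c\Sigma$ for every such $c$. □

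## 7 Conclusion

For terminal-free patterns over one finite type, the witness conditions can be replaced by the existence of two non-commuting words. Unless P = NP, no other finite type with at least two words is polynomially learnable. The learner does not have to find the substitution behind any example, because the convex hull of the sample already determines the pattern.

With terminal symbols, our classification is complete only for types with two words, although the lower bound holds for all finite periodic types with at least two words. We do not know whether every finite type that is not periodic is polynomially learnable in that setting.
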